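# Quickest Change Detection in Discrete-Time against a Covert Adversary: the Optimal Delay up to a Vanishing Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Lorden's change detection problem when an adversary chooses the post-change distribution as a function of the false alarm constraint $\gamma$. Assuming that certain overshoots vanish, Ramtin, Nain and Towsley obtained a Lambert-function formula for the leading term of the optimal delay $n(\gamma)$. For a covert adversary, this determines $n(\gamma)$ up to an error $o(\gamma)$. We strengthen their result in three ways. First, for every pair of distributions with finite divergences and every $\gamma\ge1$, we bound the additive error of the formula by a universal constant times a normalized moment of the log-likelihood ratio. Second, for small changes satisfying a fourth moment condition and a non-lattice condition, we determine $n(\gamma)$ up to an additive $o(1)$, uniformly in the false alarm level. The correction to the formula is explicit: its coefficient is $0$ for a Gaussian mean shift and $\pm17/18$ for exponential observations. Third, we prove that a Lindeberg condition on one observation is equivalent to the vanishing of the overshoots, and is necessary and sufficient for the formula to hold uniformly to first order.

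## I. Introduction

In *quickest change detection* (QCD), a detector watches a stream of observations whose distribution switches at an unknown time. It seeks a small average detection delay (ADD) while keeping the average time to false alarm (AT2FA) above a level $\gamma$. Page's CuSum procedure [3] is optimal under Lorden's criterion [4], [5]. When the two distributions are fixed, its delay $n(\gamma)$ is of order $\log\gamma$.

An adversary who knows $\gamma$ can do much better by choosing a post-change density $q_\gamma$ close to the pre-change density $q$. It is called *covert* if $n(\gamma)=\Theta(\gamma)$. Covertness against sequential detectors was studied for communication channels in [14] and for Brownian observations in [2]. The recent work [15] addresses a different problem, in which the detector must hide its own probing.

Our starting point is the main result of Ramtin, Nain and Towsley [1, Proposition 3.3]. With $D_0=D(q\|q_\gamma)$ and $D_1=D(q_\gamma\|q)$, its three regimes can be summarized as
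$$n(\gamma)=\frac{G(\gamma D_0)}{D_1}\,(1+o(1)),\tag{1}$$
where $G$ is an explicit function recalled in Section II. It is stated under the hypothesis that the overshoots of the underlying Sequential Probability Ratio Test (SPRT) vanish. That hypothesis is verified in [1] for Gaussian and exponential models, and the search for structural conditions behind it is left open.

The function $G$ arises by eliminating the threshold between the Wald approximations of ADD and AT2FA [6]. The closest refinement of these approximations is due to Siegmund [7], [8, Ch. X]. For exponential families and changes of size $\delta$, he shifts the threshold by two mean overshoots, which captures the terms of order $\delta^{-1}$ in run lengths of order $\delta^{-2}$. Higher-order expansions are known for boundary crossings of Gaussian walks [9], [10], and for the maximum of a strongly non-lattice walk with exponential moments [11]. Inequalities for the ADD and the AT2FA of CuSum are given in [12]. We study instead the delay as a function of the false alarm level, uniformly in that level and without a parametric model.

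We prove three results.

1. For every pair of densities with finite divergences and every $\gamma\ge1$,
$$|n(\gamma)-G(\gamma D_0)/D_1|\le216K,$$
where $K$ depends only on the law of one log-likelihood ratio (Proposition 3.2). In regular models, $K$ stays bounded as $q_\gamma\to q$.

2. Under a fourth moment condition and a non-lattice condition,
$$n(\gamma)=\frac{G(\gamma D_0)}{D_1}+\kappa\,\bigl(1-G'(\gamma D_0)\bigr)+o(1),\tag{2}$$
whatever the rate at which $q_\gamma$ approaches $q$ (Proposition 3.3). The constant $\kappa$ is a difference of two overshoot variances. For a covert adversary, the error is thus reduced from $o(\gamma)$ to $o(1)$.

3. Formula (1) holds uniformly in the false alarm level, for vanishing changes, if and only if a Lindeberg condition holds. This condition is also equivalent to the vanishing of the SPRT overshoots (Proposition 3.4).

The proofs rest on exact expressions for ADD and AT2FA in terms of one common threshold, a non-asymptotic version of Siegmund's shifted threshold. When this threshold is eliminated, only second-order functionals of the overshoots remain. We bound them uniformly in the threshold by a drift argument.

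Section II sets up the problem, and Section III proves the general results. Section IV treats Gaussian, exponential and mixture models, and Section V concludes. Two auxiliary proofs are given in the appendices.

## II. Basic elements of Lorden's problem in discrete-time

Let $q_0$ and $q_1$ be the densities of two distinct, mutually absolutely continuous distributions on a measurable space. Under $\mathbb P_i$, the observations $X_1,X_2,\dots$ are i.i.d. with density $q_i$. Under $\mathbb P^{(j)}$, they are independent, the first $j$ with density $q_0$ and the others with density $q_1$.

Put $Y_k=\log(q_1(X_k)/q_0(X_k))$, $Y=Y_1$ and $S_k=Y_1+\dots+Y_k$. We assume throughout that the Kullback–Leibler divergences
$$D_0=D(q_0\|q_1)=-\mathbb E_0[Y],\qquad D_1=D(q_1\|q_0)=\mathbb E_1[Y]$$
are finite, and we set
$$D=\min(D_0,D_1),\qquad J=D_0+D_1=\mathbb E_0[(e^Y-1)Y].$$

Let $\mathcal F_k$ be generated by the observations and by independent coin tosses up to time $k$. For stopping times $T\ge1$, define
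$$d(T)=\sup_{j\ge0}\operatorname{ess\,sup}\mathbb E^{(j)}[(T-j)^+\mid\mathcal F_j],\qquad n(t)=\inf\{d(T):\mathbb E_0[T]\ge t\}.$$
The function $n$ is non-decreasing and equals $1$ for $t\le1$. A geometric stopping time shows that $n(t)\le t$ for $t\ge1$.

Set $W_0=0$, $Z_k=W_{k-1}+Y_k$ and $W_k=Z_k^+$. For $h\in\mathbb R$ and $p\in[0,1]$, the CuSum rule $\tau_{h,p}$ stops at time $k\ge1$ if $Z_k>h$, and stops with probability $p$ if $Z_k=h$. It has finite mean under both $\mathbb P_i$, since $\mathbb P_i(Y>0)>0$.

**Lemma 2.1 (Moustakides [5]).** *For every $t>1$, some $\tau=\tau_{h,p}$ satisfies $\mathbb E_0[\tau]=t$. For any such rule,*
$$n(t)=\mathbb E_1[\tau]=\frac{\mathbb E_0\bigl[\sum_{k=0}^{\tau-1}e^{W_k}\bigr]}{\mathbb E_0[e^{Z_\tau}]}.\tag{3}$$

Appendix A gives a proof that allows $Y$ to have atoms. The coin tosses serve only to attain every level $t$. If a non-randomized CuSum rule attains it, as is assumed in [1], our $n(t)$ is the quantity studied there.

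Define
$$\phi_0(x)=e^x-x-1,\qquad\phi_1(x)=e^{-x}+x-1.$$
For $y\ge0$, let $H(y)$ be the non-negative solution of $\phi_0(H)=y$, and put $G(y)=\phi_1(H(y))$. In terms of the Lambert function, $H(y)=-1-y-\mathrm W_{-1}(-e^{-1-y})$, so $G$ is the function of [1]. We will use
$$G'(y)=e^{-H(y)},\qquad |H(y)-H(y')|\le\sqrt{2|y-y'|},\qquad \log\frac{y}{G(y)}\sim\frac23\sqrt{2y}\quad(y\downarrow0).\tag{4}$$
These follow respectively from $\phi_1'(x)/\phi_0'(x)=e^{-x}$, from $\phi_0(x+s)-\phi_0(x)\ge s^2/2$ for $x,s\ge0$, and from Taylor's formula.

*Notation:* We write $\mathbb E[V;A]$ for $\mathbb E[V\mathbf 1_A]$, and $f\sim g$ for $f/g\to1$. For $u\ge0$ we put $\omega(u)=\min(u^2,u)$. Then $\phi_1(u)\le\omega(u)$ and
$$\tfrac12\omega(u)\le u(1-e^{-u})\le\omega(u).\tag{5}$$

## III. Behavior of the optimal delay when $q_1$ depends on $\gamma$

We first fix the pair $(q_0,q_1)$ and study the error
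$$\mathcal E(t)=D_1n(t)-G(tD_0).$$

Let $t_0=1/\mathbb P_0(Y>0)=\mathbb E_0[\tau_{0,0}]$. For $t\ge t_0$, we may take the rule $\tau$ of Lemma 2.1 with $h>0$ or with $(h,p)=(0,0)$. Its first cycle is an SPRT of length
$$\zeta=\min\bigl(\tau,\inf\{k\ge1:S_k\le0\}\bigr).$$
Let $A=\{\zeta=\tau\}$ and $U=\max(-S_\zeta,0)$. Then $0<\mathbb E_0[U]\le\mathbb E_0[\zeta]\,\mathbb E_0|Y|<\infty$. We introduce two non-negative random variables:

- $R_+$ has the law of $W_\tau-h$ under $\mathbb P_1$. This is also the law of $S_\zeta-h$ under $\mathbb P_1(\cdot\mid A)$. Its mean is at most $\mathbb E_1[\tau]\,\mathbb E_1|Y|<\infty$.
- $R_-$ has density $\mathbb P_0(U>v)/\mathbb E_0[U]$ on $v>0$.

Define
$$\beta_\pm=-\log\mathbb E[e^{-R_\pm}],\qquad m_\pm=\frac{\mathbb E[R_\pm e^{-R_\pm}]}{\mathbb E[e^{-R_\pm}]},\qquad h_1=h+\beta_+,\qquad h_2=h_1+\beta_-,$$
$$\Delta_0=\beta_+-m_+,\qquad\Delta_1=\mathbb E[R_+]-\beta_+,\qquad\Delta_2=\beta_--m_-.$$
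Jensen's inequality gives $m_\pm\le\beta_\pm\le\mathbb E[R_\pm]$, so all $\Delta_i$ are non-negative. Since $m_\pm\ge\mathbb E[R_\pm e^{-R_\pm}]$, (5) gives
$$\Delta_0+\Delta_1\le\mathbb E[\omega(R_+)],\qquad\Delta_2\le\mathbb E[\omega(R_-)].\tag{6}$$

**Proposition 3.1.** *For $t\ge t_0$,*
$$tD_0=\phi_0(h_2)-\phi_0(\beta_-)+\Delta_0,\tag{7}$$
$$D_1n(t)=\phi_1(h_2)-e^{-h_1}\phi_1(\beta_-)-(1-e^{-h_1})\Delta_2+\Delta_1.\tag{8}$$
*Consequently, for some $\theta$ between $e^{-h_2}$ and $e^{-H(tD_0)}$,*
$$\mathcal E(t)=\Delta_1-\theta\Delta_0-(1-e^{-h_1})\Delta_2+\theta\phi_0(\beta_-)-e^{-h_1}\phi_1(\beta_-).\tag{9}$$
*Moreover,*
$$|\mathcal E(t)|\le\Delta_0+\Delta_1+\beta_-,\tag{10}$$
$$|\mathcal E(t)|\le\mathbb E[\omega(R_+)]+4\,\mathbb E[\omega(R_-)].\tag{11}$$

*Proof:* Put $a_i=\mathbb P_i(A)$. The cycles of $\tau$ are i.i.d., so $\mathbb E_i[\tau]=\mathbb E_i[\zeta]/a_i$. On $\mathcal F_\zeta$ we have $d\mathbb P_1/d\mathbb P_0=e^{S_\zeta}$. Applied on $A$, this gives
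$$a_0=e^{-h_1}a_1,\qquad\mathbb E_0[S_\zeta\mid A]=h+m_+=h_1-\Delta_0.$$
Also $\mathbb E_1[S_\zeta\mid A]=h_1+\Delta_1$. Applied on the complement of $A$, it gives
$$a_1-a_0=\mathbb E_0[1-e^{-U}]=e^{-\beta_-}\mathbb E_0[U],$$
$$\mathbb E_1[U]=\mathbb E_0[Ue^{-U}]=\mathbb E_0[U]\,\mathbb E[(1-R_-)e^{-R_-}]=(a_1-a_0)(1-m_-).$$
By Wald's identity,
$$tD_0=-\frac{\mathbb E_0[S_\zeta]}{a_0}=e^{\beta_-}(e^{h_1}-1)-h_1+\Delta_0,\tag{12}$$
$$D_1n(t)=\frac{\mathbb E_1[S_\zeta]}{a_1}=\phi_1(h_1)+m_-(1-e^{-h_1})+\Delta_1.\tag{13}$$
Equation (12) is (7). Equation (13) is (8), because
$$\phi_1(h_2)-e^{-h_1}\phi_1(\beta_-)=\phi_1(h_1)+\beta_-(1-e^{-h_1}).$$
The mean value theorem for $G$ between $\phi_0(h_2)$ and $tD_0$ now yields (9).

By (7) and (12), $tD_0-\Delta_0\in[\phi_0(h_1),\phi_0(h_2)]$. Hence $G(tD_0-\Delta_0)$ lies in $[\phi_1(h_1),\phi_1(h_1)+\beta_-]$. By (13), so does $D_1n(t)-\Delta_1$. Since $G$ is $1$-Lipschitz, (10) follows.

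Finally, note that $\phi_1(\beta_-)\le\mathbb E[\phi_1(R_-)]\le\mathbb E[\omega(R_-)]$. If $\beta_->1$, then $\beta_-\le3\phi_1(\beta_-)$, and (11) follows from (6) and (10). If $\beta_-\le1$, then $\phi_1(\beta_-)\le\phi_0(\beta_-)\le\beta_-^2\le3\phi_1(\beta_-)$, and (11) follows from (6) and (9). ∎

We next bound the overshoots in terms of one observation. Define a measure $\nu$ on $(0,\infty)$ by
$$\int g\,d\nu=\frac1D\,\mathbb E_0\bigl[(e^Y-1)Y\,g(|Y|)\bigr].$$
Its total mass is $J/D\ge2$. As in Lorden's inequality for the excess over a boundary [13], the mean overshoot will be controlled by an inequality in which it appears on both sides.

**Lemma 3.1.** *Let $\ell>0$ satisfy $\nu((\ell,\infty))\le1/24$. Consider any rule with $h>0$ or $(h,p)=(0,0)$. For $r\ge\ell$ and non-decreasing $g\ge0$,*
$$\mathbb E[g(R_-);R_->r]\le12\int_{u>r}g(u)\,\nu(du),\tag{14}$$
$$\mathbb E[g(R_+);R_+>r]\le12\int_{u>r}\frac{g(u)}u\bigl(\min(u,h)+\mathbb E[R_+]\bigr)\,\nu(du),\tag{15}$$
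$$\mathbb E[R_+]\le2\ell+24\int_{u>\ell}\min(u,h)\,\nu(du).\tag{16}$$

*Proof:* Fix $u\ge\ell$ and put $V_i=\mathbb E_i[\min(Y^2,u^2)]$. We claim that
$$2uD_i+V_i\ge D\max(u,1).\tag{17}$$
This is clear for $u\ge1/2$. If $u<1/2$, both $(e^Y-1)Y$ and $(1-e^{-Y})Y$ are at most $e^{1/2}Y^2$ on $\{|Y|\le u\}$. Hence $V_i\ge e^{-1/2}D\,\nu((0,u])\ge e^{-1/2}\frac{47}{24}D\ge D$.

Define $f$ by $f(0)=0$ and
$$f'(z)=\min\Bigl(1,\frac{(2u-z)^+}{3u}\Bigr).$$
This function is concave, non-decreasing and $1$-Lipschitz. It satisfies $f(z)\ge\min(z,0)$ everywhere, and $f(z)\le\min(z,u)$ for $z\ge0$. On $(-u,2u)$ we have $f''=-1/(3u)$. Therefore, for $z\in[0,u]$ and all real $v$,
$$f(z+v)\le f(z)+f'(z)v-\frac{\min(v^2,u^2)}{6u},\qquad f'(z)\ge\frac13.$$
Let $\tilde Y=Y$ under $\mathbb P_0$ and $\tilde Y=-Y$ under $\mathbb P_1$, so that $\mathbb E_i[\tilde Y]=-D_i$. Using (17) for $z\le u$ and concavity for $z>u$, we obtain
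$$\mathbb E_i[f(z+\tilde Y)]-f(z)\le-\frac{D}{6\min(u,1)}\mathbf 1_{\{z\le u\}},\qquad z\ge0.\tag{18}$$

Introduce the mean occupation times
$$N_-(u)=\mathbb E_0\bigl[\#\{0\le k<\zeta:S_k\le u\}\bigr],\qquad N_+(u)=\mathbb E_1\bigl[\#\{0\le k<\tau:h-W_k\le u\}\bigr].$$
Apply (18) to $S_k$ under $\mathbb P_0$, and to $h-W_k$ under $\mathbb P_1$, noting that $h-W_{k+1}\le h-W_k-Y_{k+1}$. Optional stopping applies because $f$ is Lipschitz and both stopping times have finite mean. It gives, for all $u\ge\ell$,
$$N_-(u)\le\frac{6\min(u,1)}D\,\mathbb E_0[U],\qquad N_+(u)\le\frac{6\min(u,1)}D\bigl(\min(u,h)+\mathbb E[R_+]\bigr).\tag{19}$$

The size of a step that crosses a boundary equals the overshoot plus the previous distance to the boundary. Summing over the time of that step, we get
$$\mathbb E[g(R_+);R_+>r]\le\mathbb E_1[g(Y)N_+(Y);Y>r],$$
$$\mathbb E_0[U]\,\mathbb E[g(R_-);R_->r]\le\mathbb E_0[Ug(U);U>r]\le\mathbb E_0\bigl[|Y|g(|Y|)N_-(|Y|);Y<-r\bigr].$$
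On the other hand, (5) shows that for every measurable $F\ge0$,
$$\mathbb E_i\bigl[F(|Y|)\min(|Y|,1);\tilde Y<-r\bigr]\le2D\int_{u>r}\frac{F(u)}u\,\nu(du).$$
Together with (19), these inequalities prove (14) and (15). Taking $g(u)=u$ and $r=\ell$ in (15) gives
$$\mathbb E[R_+]\le\ell+12\int_{u>\ell}\min(u,h)\,\nu(du)+\tfrac12\mathbb E[R_+],$$
which is (16). ∎

**Proposition 3.2 (Non-asymptotic bound).** *For every pair $(q_0,q_1)$ and every $t\ge1$,*
$$\Bigl|n(t)-\frac{G(tD_0)}{D_1}\Bigr|\le216\,K,\qquad K=\frac{\mathbb E_0\bigl[(e^Y-1)Y\min(Y^2,|Y|)\bigr]}{D_1\min(D_0,D_1)}.\tag{20}$$

*Proof:* We may assume that $I:=\int\omega\,d\nu=KD_1$ is finite. Choose $\ell$ with $\omega(\ell)=24I$. By Markov's inequality, $\nu((\ell,\infty))\le1/24$. Since $u/\omega(u)$ is non-increasing, $\int_{u>\ell}u\,d\nu\le\ell/24$, and (16) gives $\mathbb E[R_+]\le3\ell$. Then (14) and (15) give
$$\mathbb E[\omega(R_-)]\le\omega(\ell)+12I=36I,\qquad\mathbb E[\omega(R_+)]\le\omega(\ell)+48I=72I.$$
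By (11), $|\mathcal E(t)|\le216I$ for $t\ge t_0$.

At $t=t_0$ we have $h_2=\beta_++\beta_-$. Convexity and the bound $\phi_1(2u)\le2\omega(u)$ give
$$\phi_1(h_2)\le\tfrac12\mathbb E[\phi_1(2R_+)]+\tfrac12\mathbb E[\phi_1(2R_-)]\le108I.$$
By (6)–(8), both $D_1n(t_0)$ and $G(t_0D_0)$ are at most $180I$. Since $n$ and $G$ are non-negative and non-decreasing, $|\mathcal E(t)|\le180I$ for $t\le t_0$. ∎

When $tD_0$ is small, we will also need a multiplicative estimate.

**Lemma 3.2.** *For $t\ge1$ and $\epsilon>0$,*
$$0\le\log\frac t{n(t)}\le\frac23\sqrt{t\,\mathbb E_0[Y^2;|Y|\le\epsilon]}+2\epsilon+t\,\mathbb E_0\bigl[|Y|+|e^Y-1|;|Y|>\epsilon\bigr].\tag{21}$$
*In particular, if $tD_0\le1$, then*
$$e^{-10\sqrt{tD_0}}\le n(t)/t\le1.\tag{22}$$

*Proof:* The case $t=1$ is trivial. For $t>1$, take $\tau$ as in Lemma 2.1, where $h$ may now be negative. Put $\bar w=t^{-1}\mathbb E_0[\sum_{k<\tau}W_k]$. By (3) and Jensen's inequality,
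$$\log(t/n(t))\le\log\mathbb E_0[e^{Z_\tau}]-\bar w.$$
We have $Z_\tau\le h^++Y_\tau$ and $e^{Y_\tau}\le e^\epsilon+\sum_{k\le\tau}(e^{Y_k}-1)\mathbf 1_{\{Y_k>\epsilon\}}$. Hence
$$\log\frac t{n(t)}\le h^+-\bar w+\epsilon+t\,\mathbb E_0[e^Y-1;Y>\epsilon].\tag{23}$$

Take $c>\sqrt{t\,\mathbb E_0[Y^2;|Y|\le\epsilon]}$. Define $F(w)=\frac{2c}3+\frac{(w^+)^3}{3c^2}$ for $w\le c$, and $F(w)=w$ for $w\ge c$. Then $F$ is $C^1$, with $F(w)=F(w^+)\ge w$, $0\le F'\le1$, and $F''(w)\le2w^+/c^2$ a.e.

For $w\ge0$, the remainder $F(w+v)-F(w)-F'(w)v$ is at most $|v|$. If $|v|\le\epsilon$, it is also at most $v^2(w+\epsilon)/c^2$. Since $\mathbb E_0[Y]<0$, optional stopping gives
$$h^+\le\mathbb E_0[F(W_\tau)]\le\tfrac23c+\bar w+\epsilon+t\,\mathbb E_0[|Y|;|Y|>\epsilon].$$
Inserting this in (23) and taking the infimum over $c$ proves (21).

For (22), take $\epsilon=\sqrt{tD_0}$ and use $D_0=\mathbb E_0[\phi_0(Y)]$. We have $x^2\le3\phi_0(x)$ for $|x|\le1$, and $|x|+|e^x-1|\le6\phi_0(x)/\epsilon$ for $|x|>\epsilon$. The right-hand side of (21) is therefore at most $(2/\sqrt3+8)\epsilon\le10\epsilon$. ∎

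From now on, $q_0=q$ and $q_1=q_\gamma$, and limits are taken as $\gamma\to\infty$. We write $n_\gamma(t)$ for the optimal delay of this pair at level $t$, so that the quantity $n(\gamma)$ of [1] is $n_\gamma(\gamma)$. Elsewhere the dependence on $\gamma$ is left implicit. Put $\delta=\sqrt J$, and consider the following two conditions.

**(L)** For every $\epsilon>0$, $\ \mathbb E_0[(e^Y-1)Y;|Y|>\epsilon]=o(J)$.

**(M)** $\delta\to0$, the variable $Y/\delta$ converges in law under $\mathbb P_0$ to some $\xi$, and
$$\delta^{-4}\,\mathbb E_0[(e^Y-1)Y^3]\to\mathbb E[\xi^4]<\infty.$$

Under (L), we have $(1-o(1))J\le\epsilon(e^\epsilon-1)$ for every $\epsilon>0$. Moreover, $\phi_0(x)/(x(e^x-1))$ lies in $[0,1]$ and tends to $1/2$ at the origin. Therefore (L) implies
$$J\to0,\qquad D_0\sim D_1\sim J/2.\tag{24}$$

Condition (M) implies (L) by Markov's inequality. It also implies that the non-negative variables $\delta^{-4}(e^Y-1)Y^3$ are asymptotically uniformly integrable, since they converge in law to $\xi^4$ together with their means. For $\delta\le1$,
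$$\frac{(e^Y-1)Y}{\delta^2}\le e+\frac{(e^Y-1)Y^3}{\delta^4},\qquad\frac{|Y|}\delta\le1+\frac{2(e^Y-1)Y}{\delta^2}.$$
We may thus pass to the limit in the means, which gives $\mathbb E[\xi^2]=1$ and $\mathbb E[\xi]=-\lim D_0/\delta=0$.

Let $L_+$ and $L_-$ be the absolute values of the first strict ascending and descending ladder heights of the random walk with steps distributed as $\xi$. Both have finite mean [16, Ch. XVIII]. Let $\rho_\pm$ have density $\mathbb P(L_\pm>v)/\mathbb E[L_\pm]$ on $v>0$, and define
$$\kappa=\operatorname{Var}(\rho_+)-\operatorname{Var}(\rho_-),\qquad\operatorname{Var}(\rho_\pm)=\frac{\mathbb E[L_\pm^3]}{3\,\mathbb E[L_\pm]}-\Bigl(\frac{\mathbb E[L_\pm^2]}{2\,\mathbb E[L_\pm]}\Bigr)^2.\tag{25}$$
We call $\xi$ *non-arithmetic* if it is not concentrated on $c\mathbb Z$ for any $c>0$.

**Lemma 3.3.** *Under (M),*
$$\lim_{M\to\infty}\limsup_\gamma\,\sup_{t\ge t_0}\ \delta^{-2}\,\mathbb E[R_\pm^2;R_\pm>M\delta]=0.\tag{26}$$
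*If in addition $\xi$ is non-arithmetic and $h/\delta\to\infty$, then $\delta^{-2}\operatorname{Var}(R_\pm)\to\operatorname{Var}(\rho_\pm)<\infty$.*

The proof is given in Appendix B. We can now state our main result.

**Proposition 3.3 (Optimal delay up to a vanishing error).** *Assume (M), with $\xi$ non-arithmetic. Then*
$$\sup_{t\ge1}\ \Bigl|n_\gamma(t)-\frac{G(tD_0)}{D_1}-\kappa\bigl(1-e^{-H(tD_0)}\bigr)\Bigr|\longrightarrow0.\tag{27}$$
*In particular, (2) holds.*

*Proof:* Since $\liminf\mathbb P_0(Y>0)\ge\mathbb P(\xi>0)>0$, the level $t_0$ stays bounded. Uniformly for $1\le t\le t_0$, (4), (22) and (24) give
$$n_\gamma(t)=t+o(1),\qquad G(tD_0)/D_1=t+o(1),\qquad H(tD_0)=o(1).$$
This proves (27) on that range.

The following estimates are uniform in $t\ge t_0$. By (26), we have $\mathbb E[R_\pm^2]=O(\delta^2)$ and $\mathbb E[\min(R_\pm^2,R_\pm^3)]=o(\delta^2)$. Therefore
$$\mathbb E[e^{-R_\pm}]=1-\mathbb E[R_\pm]+\tfrac12\mathbb E[R_\pm^2]+o(\delta^2),\qquad\mathbb E[R_\pm e^{-R_\pm}]=\mathbb E[R_\pm]-\mathbb E[R_\pm^2]+o(\delta^2).$$
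It follows that
$$\beta_\pm=\mathbb E[R_\pm]-\tfrac12\operatorname{Var}(R_\pm)+o(\delta^2),\qquad m_\pm=\mathbb E[R_\pm]-\operatorname{Var}(R_\pm)+o(\delta^2).$$
Up to $o(\delta^2)$, both $\Delta_0$ and $\Delta_1$ thus equal $\frac12\operatorname{Var}(R_+)$, while $\Delta_2$ equals $\frac12\operatorname{Var}(R_-)$. Also $\beta_\pm=O(\delta)$, and $\phi_i(\beta_-)=\frac12\beta_-^2+O(\delta^3)$ for $i=0,1$.

By (7), $tD_0-\phi_0(h_2)=O(\delta^2)$. By (4), the thresholds $h$, $h_1$ and $h_2$ are then all within $O(\delta)$ of $H(tD_0)$. Hence both $\theta$ and $e^{-h_1}$ in (9) equal $e^{-H(tD_0)}+O(\delta)$, and the last two terms of (9) cancel up to $O(\delta^3)$. Dividing (9) by $D_1\sim\delta^2/2$, we obtain
$$n_\gamma(t)-\frac{G(tD_0)}{D_1}=\bigl(1-e^{-H(tD_0)}\bigr)\frac{\operatorname{Var}(R_+)-\operatorname{Var}(R_-)}{\delta^2}+o(1).\tag{28}$$

It remains to replace the last fraction, which is bounded, by $\kappa$. Consider any sequence of pairs $(\gamma,t)$ with $\gamma\to\infty$ and $t\ge t_0$. Along a subsequence, either $tD_0\to0$ or $tD_0$ is bounded away from zero. In the first case, the factor $1-e^{-H(tD_0)}$ tends to zero. In the second case, $h/\delta\to\infty$, and the fraction tends to $\kappa$ by Lemma 3.3. This proves (27). ∎

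Our last general result identifies exactly when the first-order formula holds uniformly. For $a<0<b$, let $T_{a,b}=\inf\{k\ge1:S_k\notin(a,b)\}$.

**Proposition 3.4 (Necessary and sufficient condition).** *For any family $(q_\gamma)$, the following are equivalent.*

*(i) Condition (L) holds.*

*(ii) For all $a<0<b$ and $i=0,1$, with $T=T_{a,b}$,*
$$\mathbb E_i[S_T-b\mid S_T\ge b]\to0,\qquad\mathbb E_i[S_T-a\mid S_T\le a]\to0.$$

*(iii) $D_0\to0$ and $\sup_{t\ge1}\bigl|D_1n_\gamma(t)/G(tD_0)-1\bigr|\to0$.*

*(iv) $D_1n_\gamma(y/D_0)\to G(y)$ for every fixed $y>0$.*

*Proof:* Let $O$ denote the distance from $S_T$ to $[a,b]$.

(i)⇒(ii). By (L) and (24),
$$\mathbb E_i[|Y|;|Y|>\epsilon]\le\frac{\mathbb E_0[(e^Y-1)Y;|Y|>\epsilon]}{1-e^{-\epsilon}}=o(D_i).$$
Since $O\le|Y_T|$, we get $\mathbb E_i[O]\le\epsilon+o(D_i)\mathbb E_i[T]$. Wald's identity gives $D_i\mathbb E_i[T]\le b-a+\mathbb E_i[O]<\infty$. As $\epsilon$ is arbitrary, $\mathbb E_i[O]\to0$. A change of measure then yields
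$$\mathbb P_0(S_T\ge b)=e^{-b}\,\mathbb P_1(S_T\ge b)+o(1),\qquad\mathbb P_1(S_T\le a)=e^a\,\mathbb P_0(S_T\le a)+o(1).$$
Solving these equations shows that all four exit probabilities have positive limits. This proves (ii).

(ii)⇒(i). Take $b=-a=\epsilon/4$. Any step with $|Y_k|>\epsilon$ ends the test, with $O\ge|Y_k|/2$. Hence
$$\mathbb E_i[T]\,\mathbb E_i[|Y|;|Y|>\epsilon]\le2\,\mathbb E_i[O]\to0.$$
Since $\mathbb E_0[e^{S_T}]=\mathbb E_1[e^{-S_T}]=1$, we also have $D_i\mathbb E_i[T]=\mathbb E_i[\phi_i(S_T)]\ge\phi_1(\epsilon/4)$. Thus $\mathbb E_i[|Y|;|Y|>\epsilon]=o(D_i)$, and summing over $i$ gives (L).

(i)⇒(iii). By (L) and (24), we can choose $\ell\to0$ such that $\eta:=\nu((\ell,\infty))\to0$. For $t\ge t_0$, (16) and (14) with $g=1$ give
$$\Delta_0+\Delta_1\le\mathbb E[R_+]\le2\ell+24\eta h,\qquad\beta_-\le\ell-\log(1-12\eta).$$
By (12), $tD_0\ge\phi_0(h)$, so $h\le1+G(tD_0)$. Then (10) yields
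$$|\mathcal E(t)|\le o(1)\,(1+G(tD_0))\quad\text{uniformly in }t\ge t_0.$$
The same bounds at $h=0$, inserted in (7), give $t_0D_0\to0$. The ratio in (iii) therefore tends to $1$ uniformly on $\{tD_0\ge y_0\}$, for each fixed $y_0\in(0,1)$. On $\{tD_0\le y_0\}$, it equals $1+O(\sqrt{y_0})+o(1)$ by (4), (22) and (24). Letting $y_0\downarrow0$ proves (iii).

(iii)⇒(iv) is immediate.

(iv)⇒(i). Suppose that $D_0\ge c>0$ along a sequence. Then $n_\gamma(y/D_0)=1$ for all $y\le c$, so $D_1\to G(y)$ for all such $y$, which is impossible. Hence $D_0\to0$. With $t=y/D_0$, (iv) reads
$$\frac{n_\gamma(t)}t\sim\frac{D_0}{D_1}\cdot\frac{G(y)}y.$$
Comparing with (22) and letting $y\downarrow0$ gives $D_0/D_1\to1$. In particular, $tJ\to z:=2y$.

Let $\pi$ be any weak limit point of the probability measures $(D/J)\nu$ on the compact space $[0,\infty]$. We must show that $\pi(\{0\})=1$. For $x\neq0$,
$$x^2\le(1+|x|)\,x(e^x-1),\qquad|x|+|e^x-1|\le\Bigl(1+\frac2{|x|}\Bigr)x(e^x-1).$$
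Insert these bounds in (21). Passing to the limit by the portmanteau theorem, we find
$$\log\frac y{G(y)}\le\frac23\sqrt{(1+\epsilon)\,z\,\pi([0,\epsilon])}+2\epsilon+z+2z\int_{[\epsilon,\infty]}\frac{\pi(du)}u.$$
Fix $c>0$, take $\epsilon=c\sqrt z$, divide by $\sqrt z$, and let $z\downarrow0$. By (4), the left-hand side tends to $2/3$. The integral term tends to zero by dominated convergence, since $\sqrt z/u\le1/c$ on its domain. We obtain
$$\tfrac23\le\tfrac23\sqrt{\pi(\{0\})}+2c.$$
As $c$ is arbitrary, $\pi(\{0\})=1$. ∎

**Remark 3.1.** Statement (ii) is the overshoot hypothesis (6)–(7) of [1], restricted to $a<0$. Taking $t=\gamma$ in (iii) therefore recovers all three regimes of [1, Proposition 3.3]. The implication (iv)⇒(ii) shows that this hypothesis cannot be weakened if the formula is to hold at all critical levels $t=y/D_0$.

## IV. Application to Gaussian, exponential and mixture models

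We use the following criterion. Suppose that, for some $\epsilon=\epsilon_\gamma\to0$ with $\epsilon>0$,
$$Y/\epsilon\to s\quad\text{and}\quad(e^Y-1)/\epsilon\to s\quad\text{in }L^4(\mathbb P_0),\qquad\mathbb E_0[s^2]>0.\tag{29}$$
By Hölder's inequality, $J/\epsilon^2\to\mathbb E_0[s^2]$ and $\mathbb E_0[(e^Y-1)Y^3]/\epsilon^4\to\mathbb E_0[s^4]$. Hence (M) holds with $\xi=s/\sqrt{\mathbb E_0[s^2]}$. Below, $X$ denotes one observation.

### A. Gaussian densities

Let $q=\mathcal N(0,1)$ and $q_\gamma=\mathcal N(\mu,1+\sigma^2)$, with $0<\epsilon:=\sqrt{\mu^2+\sigma^4/2}\to0$.

**Proposition 4.1.** *In this model, $n(\gamma)=G(\gamma D_0)/D_1+O(1)$. If $(\mu,\sigma^2/\sqrt2)/\epsilon\to(c_1,c_2)$, then (27) holds with $\xi=c_1X+c_2(X^2-1)/\sqrt2$, where $X$ is standard normal. In particular, for $\sigma=0$,*
$$n(\gamma)=\frac2{\mu^2}\,G\Bigl(\frac{\gamma\mu^2}2\Bigr)+o(1).\tag{30}$$

*Proof:* We have
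$$Y=\frac{\sigma^2X^2+2\mu X-\mu^2}{2(1+\sigma^2)}-\frac12\log(1+\sigma^2).$$
Thus $|Y|\le C\epsilon(1+X^2)$ for a constant $C$, and $|e^Y-1|\le|Y|e^{|Y|}$. When the direction $(\mu,\sigma^2/\sqrt2)/\epsilon$ converges, dominated convergence gives (29) with $s=\xi$. The law of $\xi$ has no atoms, so Proposition 3.3 applies.

Every sequence has a subsequence along which the direction converges, which gives the $O(1)$ statement. If $\sigma=0$, then $\xi$ is symmetric, so $\kappa=0$. ∎

For a mean shift, Proposition 3.2 is also uniform in the size of the change. Here $D_0=D_1=D$, and $Y$ has law $\mathcal N(D,2D)$ under $\mathbb P_1$. By symmetry,
$$K\le\frac2{D^2}\min\bigl(\mathbb E_1[Y^3],\mathbb E_1[Y^2]\bigr)=\min\Bigl(12+2D,\ 2+\frac4D\Bigr)\le13.$$
The error in (30) is therefore bounded by one absolute constant for all $\mu\ne0$ and all $\gamma\ge1$.

### B. Exponential densities

Let $q$ and $q_\gamma$ be exponential densities with rates $\lambda$ and $\lambda_\gamma\ne\lambda$, where $\lambda_\gamma\to\lambda$.

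**Proposition 4.2.** *In this model,*
$$n(\gamma)=\frac{G(\gamma D_0)}{D_1}+\frac{17}{18}\,\operatorname{sign}(\lambda-\lambda_\gamma)\,\bigl(1-e^{-H(\gamma D_0)}\bigr)+o(1).\tag{31}$$

*Proof:* We may assume that $\lambda-\lambda_\gamma$ has a constant sign. We have $Y=\log(\lambda_\gamma/\lambda)+(\lambda-\lambda_\gamma)X$. Dominated convergence gives (29) with $\epsilon=|1-\lambda_\gamma/\lambda|$ and $s=\operatorname{sign}(\lambda-\lambda_\gamma)(\lambda X-1)$.

Suppose that $\xi=\lambda X-1$. By lack of memory, $L_+$ is standard exponential, so $\operatorname{Var}(\rho_+)=1$. For imaginary $z$, the Wiener–Hopf factorization [16, Ch. XVIII] reads
$$1-\frac{e^{-z}}{1-z}=\Bigl(1-\frac1{1-z}\Bigr)\bigl(1-\mathbb E[e^{-zL_-}]\bigr).$$
It gives $\mathbb E[e^{-zL_-}]=(1-e^{-z})/z$, so $L_-$ is uniform on $(0,1)$. By (25), $\operatorname{Var}(\rho_-)=\frac16-\frac19=\frac1{18}$, and $\kappa=17/18$. Changing the sign of $\xi$ exchanges $L_+$ and $L_-$. ∎

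In this model $K$ stays bounded, while the correction in (31) does not vanish when $\gamma D_0\to y>0$. Hence the factor $216$ in (20) cannot be replaced by one that tends to zero with the divergences.

### C. Mixture densities

Suppose that the adversary replaces each observation, with probability $\epsilon\to0$, by a sample from a fixed density $r\ne q$ that is absolutely continuous with respect to $q$. Then $q_\gamma=(1-\epsilon)q+\epsilon r$. Put $s=r(X)/q(X)-1$.

**Proposition 4.3.** *If $\mathbb E_0[s^2]<\infty$, then (L) holds, and hence so does (1). If $\mathbb E_0[s^4]<\infty$ and $s$ is non-arithmetic, then (27) holds with $\xi=s/\sqrt{\mathbb E_0[s^2]}$.*

*Proof:* We have $e^Y-1=\epsilon s$, and $|Y|\le2\epsilon|s|$ for $\epsilon\le1/2$. Dominated convergence gives (L) in the first case and (29) in the second. ∎

For example, let $q$ and $r$ be exponential with rates $1$ and $4/5$. Then (27) applies. The sufficient conditions of [1, Lemma 3.2] fail here, because $\mathbb E_0[Y-y\mid Y\ge y]\to1/5$ as $y\to\infty$, for every $\epsilon$.

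## V. Conclusion

The Lambert-function formula for the optimal delay has an additive error that is bounded uniformly in the false alarm level whenever $K$ is finite. For small, regular, non-arithmetic changes we computed this error up to $o(1)$. We also showed that the Lindeberg condition (L) characterizes both the vanishing of the overshoots and the uniform first-order validity of the formula.

We have not tried to optimize the constant in (20). When $\xi$ is arithmetic, (M) and (20) still give an $O(1)$ error, but we have not determined its limiting behavior.

## Appendix A. Proof of Lemma 2.1

We follow the strategy of Moustakides [5]: bound $d(T)$ from below by a ratio, then solve an optimal stopping problem.

*Existence.* The mean $\mathbb E_0[\tau_{h,1}]$ is non-decreasing in $h$, with limits $1$ at $-\infty$ and $\infty$ at $+\infty$. It is left-continuous, and its right limit at $h$ is $\mathbb E_0[\tau_{h,0}]$. Since $\mathbb E_0[\tau_{h,p}]$ is continuous in $p$, every $t>1$ is attained by some $\tau=\tau_{h,p}$.

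*The ratio bound.* The remaining time to an alarm is non-increasing in the current value of $W$, so $d(\tau)=\mathbb E_1[\tau]$. Put $c_0=1$ and $c_j=(1-e^{Z_j})^+$ for $j\ge1$. By induction, $e^{W_k}=\sum_{j=0}^kc_je^{S_k-S_j}$. A change of measure gives, for every stopping time $T$,
$$\mathbb E_0\Bigl[\sum_{k<T}e^{W_k}\Bigr]=\sum_{j\ge0}\mathbb E_0\Bigl[c_j\,\mathbb E^{(j)}[(T-j)^+\mid\mathcal F_j]\Bigr]\le d(T)\,\mathbb E_0\Bigl[\sum_{j<T}c_j\Bigr].\tag{32}$$
Equality holds for $T=\tau$, because $c_j>0$ forces $W_j=0$.

The process $e^{Z_k}-\sum_{j<k}c_j$ is a centered $\mathbb P_0$-martingale with increments $e^{W_{k-1}}(e^{Y_k}-1)$. Since $W$ is bounded before $\tau$, optional stopping gives $\mathbb E_0[\sum_{j<\tau}c_j]=\mathbb E_0[e^{Z_\tau}]$. This proves the second equality in (3).

*Optimality.* The function $g(z)=e^{z^+}-\mathbb E_1[\tau](1-e^z)^+$ is non-decreasing and bounded below. Define
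$$v(z)=g(z)-\lambda+\mathbb E_0\Bigl[\sum_{1\le k<\tau}(g(Z_k)-\lambda)\Bigm|W_0=z^+\Bigr],$$
with $\lambda$ chosen so that $v(h)=0$. The function $\bar v(z)=v(\min(z,h))$ is bounded. Conditioning on the first step gives
$$v(z)=g(z)-\lambda+\mathbb E_0[\bar v(z^++Y)].\tag{33}$$

Run the recursion $z\mapsto\min(z^++Y_k,h)$ from two points $z<z'\le h$, with the same increments. The two paths stay ordered, and they have merged once the lower one reaches $h$, which happens almost surely. Iterating (33) therefore shows that $\bar v$ is non-decreasing. By (33), so is $v$. Hence $\bar v\le\min(v,0)$.

It follows that $\sum_{1\le j<k}(g(Z_j)-\lambda)+\bar v(Z_k)$ is a submartingale. For every $T$ with $\mathbb E_0[T]=t$, we deduce that
$$\mathbb E_0\Bigl[\sum_{1\le k<T}(g(Z_k)-\lambda)\Bigr]\ge\mathbb E_0[\bar v(Z_1)],$$
with equality for $\tau$. Thus $\mathbb E_0[\sum_{k<T}(e^{W_k}-\mathbb E_1[\tau]c_k)]$ is at least its value at $\tau$, which is zero. By (32), $d(T)\ge\mathbb E_1[\tau]$.

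If $\mathbb E_0[T]>t$, replace $T$ by its minimum with an independent geometric time, chosen so that the mean becomes $t$. This does not increase $d(T)$. ∎

## Appendix B. Proof of Lemma 3.3

Take $\ell^2=24\int u^2d\nu$. By (M) and (24), $\ell=O(\delta)$. We have $\nu((\ell,\infty))\le1/24$ and $\int_{u>\ell}u\,d\nu\le\ell/24$. For every rule covered by Lemma 3.1, we therefore get
$$\mathbb E[R_+]\le3\ell,\qquad\mathbb E[R_\pm^2;R_\pm>r]\le48\int_{u>r}u^2\,\nu(du)\quad(r\ge\ell).\tag{34}$$
By (M), $\delta^{-2}\int_{u>M\delta}u^2d\nu\to2\,\mathbb E[\xi^4;|\xi|>M]$ whenever $\mathbb P(|\xi|=M)=0$. This proves (26).

In view of (26), it remains to show that $R_\pm/\delta$ converges in law to $\rho_\pm$ along any sequence with $h/\delta\to\infty$. By Pinsker's inequality, $Y/\delta$ converges in law to $\xi$ under $\mathbb P_1$ as well. Under either measure, we construct the increments by applying quantile functions to one sequence of i.i.d. uniform variables. Then $S_k/\delta\to s_k$ almost surely for each $k$, where $(s_k)$ is the walk with steps $\xi$.

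### A. The lower boundary

Work under $\mathbb P_0$. Let $N$ be the first time that $s_k<0$, so that $L_-=-s_N$. Let $N'\ge0$ be the last time before $N$ at which $s_k=0$, and put
$$B=\{S_k>0\text{ for }1\le k\le N'\}.$$
Almost surely, for large $\gamma$, the walk $S$ stays below $h$ up to time $N$, and has the sign of $s$ at each time $k\le N$ with $s_k\ne0$. Then $\zeta=N$ on $B$, while $\zeta\le N'$ and $s_\zeta=0$ off $B$. Hence
$$U/\delta-\mathbf 1_BL_-\to0\quad\text{almost surely}.\tag{35}$$

We have $\mathbb P(B)\ge\mathbb P(\xi<0)>0$. Moreover, $B$ is independent of $L_-$. To see this, let $C\subset(0,\infty)$ be a Borel set. The event $\{N'=j\}\cap B\cap\{L_-\in C\}$ is the intersection of two independent events:

- an event that depends only on the first $j$ steps, and not on $C$;
- the event that the walk $s$, restarted at time $j$, first enters $(-\infty,0]$ at a point of $-C$.

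The probability of the second event does not depend on $j$. The same decomposition holds without $B$. Summing over $j$ shows that $\mathbb P(B,L_-\in C)$ and $\mathbb P(L_-\in C)$ are proportional as functions of $C$, which is the claimed independence.

Next, $\mathbb E_0[U]^2\le\mathbb E_0[U^2]=2\,\mathbb E_0[U]\,\mathbb E[R_-]$. Thus $\mathbb E_0[U^2]\le4\,\mathbb E[R_-]^2=O(\delta^2)$, and (35) also holds in $L^1$. Consequently,
$$\int_0^\infty\bigl|\mathbb P_0(U/\delta>v)-\mathbb P(B)\,\mathbb P(L_->v)\bigr|\,dv\to0.$$
After normalization, the density of $R_-/\delta$ converges in $L^1$ to that of $\rho_-$.

### B. The upper boundary

Work under $\mathbb P_1$. The ladder height $L_+$ is non-arithmetic. Otherwise its characteristic function would equal $1$ at some non-zero point, and by the Wiener–Hopf factorization so would that of $\xi$.

Let $O_x$ be the overshoot of $(s_k)$ at its first passage above $x$. Let $\alpha(x)$ be the probability that some strict ascending ladder point of $(s_k)$ equals $x$. As $x\to\infty$, the renewal theorem [16, Ch. XI] shows that $O_x$ converges in law to $\rho_+$ and that $\alpha(x)\to0$.

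Fix a continuous function $g$ with values in $[0,1]$, and fix $\eta>0$. Choose $M$ so large that $\limsup 6\ell/(M\delta)<\eta$ and
$$\bigl|\mathbb E[g(O_x)]-\mathbb E[g(\rho_+)]\bigr|+\alpha(x)\le\eta\qquad\text{for }x\ge M/2.$$
Stop $W$ when it first exceeds $h-M\delta$, a level which is positive for large $\gamma$. By (34) and Markov's inequality, with probability at least $1-\eta$ it then equals $h-x\delta$ for some $x\in[M/2,M]$.

Now start $W$ from $h-x_\gamma\delta$, where $x_\gamma\to x\in[M/2,M]$. Outside an event of probability $\alpha(x)$, the walk $(s_k)$ stays strictly below $x$ until it jumps strictly above $x$. Since $h/\delta\to\infty$, no reflection occurs during these finitely many steps when $\gamma$ is large. So, outside that event, the overshoot of $W$ divided by $\delta$ converges almost surely to $O_x$.

By compactness of $[M/2,M]$, the conditional mean of $g(R_+/\delta)$ is therefore within $\eta+o(1)$ of $\mathbb E[g(\rho_+)]$, uniformly over these starting points. The strong Markov property gives
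$$\limsup_\gamma\bigl|\mathbb E[g(R_+/\delta)]-\mathbb E[g(\rho_+)]\bigr|\le2\eta.$$
Since $\eta$ is arbitrary, the proof is complete. ∎
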